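# Minimax Rates for Offline Multi-Agent RL with Low Interaction Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much offline data is needed to learn a coarse correlated equilibrium in Markov games with decoupled transitions and rewards of interaction rank $K\ge2$. Zhan et al. (2025) proved an oracle inequality for this problem with rate $M^{-1/(3K+2)}$ in the sample size $M$. Under the same assumptions, we show that a decentralized actor-critic with a penalized critic attains $M^{-1/(K+1)}$, and that no algorithm does better. For fixed $K$ and small target error, our upper and lower bounds agree up to a logarithm in the accuracy, the number of agents, the horizon, the coverage coefficient and the size of the function classes. Under single-agent all-policy coverage the rate becomes $M^{-1/2}$, again with a matching lower bound. A second algorithm, which knows the data distribution, attains $M^{-1/(K+1)}$ without any all-policy concentrability.

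## 1 Introduction

In offline multi-agent reinforcement learning (MARL), an equilibrium must be computed from a fixed dataset. The general guarantees of Cui and Du (2022) and Zhang et al. (2023) involve a unilateral coverage coefficient, which can be exponential in the number $N$ of agents.

Zhan et al. (2025) avoided this dependence for rewards of low *interaction rank* (IR), meaning sums of terms that each involve at most $K$ agents. Their main theorem shows that a decentralized algorithm, DR-AC, competes with all deviations at once, at a cost proportional to the $\chi^2$-divergence $C$ of the deviation from the behavior policy. The sample complexity is polynomial, but of high degree. For pairwise interactions, horizon $H$ and accuracy $\epsilon$, it scales as $N^2H^{14}/\epsilon^8$. To our knowledge, neither a better rate nor a lower bound on the rate is known. We therefore ask:

> *What is the optimal sample complexity of offline MARL with low interaction rank, and can an efficient decentralized algorithm attain it?*

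We answer both questions. We first prove a distribution-shift inequality for low-IR functions (Section 3) and explain in contextual games why the exponent is $K+1$ (Section 4). We then give algorithms for Markov games (Section 5) and matching lower bounds (Section 6). Table 1 summarizes the results.

| Guarantee | Zhan et al. (2025), Theorem 3 | This work | Proved necessary |
|---|---|---|---|
| $\mathsf{Gap}^C_i\le C\epsilon$ for all $C\ge1$ | $M_0:=\dfrac{(2N^2)^{K-1}C_{\mathsf S}^KH^{6K+2}}{\epsilon^{3K+2}}$ | $\dfrac{\Gamma C_{\mathsf S}^KH^{2K}}{\epsilon^{K+1}}+\dfrac{NC_{\mathsf S}H^5}{\epsilon^3}$ | both terms |
| $\mathsf{Gap}_i\le\epsilon$ | $C_{\mathsf{sin}}^{3K+2}M_0$ | $\dfrac{\Gamma(C_{\mathsf S}C_{\mathsf{sin}})^KH^2+NC_{\mathsf S}C_{\mathsf{sin}}H^3}{\epsilon^2}$ | both terms |
| $\mathsf{Gap}^C_i\le\epsilon$ for one given $C$ | $C^{3K+2}M_0$ | $\dfrac{\Gamma(C_{\mathsf S}C)^KH^{K+1}}{\epsilon^{K+1}}+\dfrac{N^2C_{\mathsf S}CH^4}{\epsilon^2}$ | first term |

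*Table 1: Samples per step, omitting logarithms and factors that depend only on $K$. Here $\Gamma=\binom{N-1}{K-1}$, and $C_{\mathsf S}$, $C_{\mathsf{sin}}$ are single-agent state and action coverage coefficients. Our algorithm for the last row uses the data distribution.*

## 2 Preliminaries

We use the model of Zhan et al. (2025). All spaces are finite, and their sizes do not enter the statistical bounds. We take $2\le K\le N$, since for $K=1$ the agents do not interact, and we write $\Gamma=\binom{N-1}{K-1}$.

**Markov games with decoupled transitions.** A public context $c\sim\rho$ is drawn at the start of an episode of length $H$. Agent $j$ has local state $s_j\in\mathcal S_j$, action $a_j\in\mathcal A_j$ and a fixed initial state $s_{j,1}$. Write $z_j=(s_j,a_j)$ and $\mathbf z=(z_1,\dots,z_N)$. The local states move independently, according to kernels $P^\star_{j,h}(\cdot|c,z_j)$. At step $h$, agent $i$ receives a reward in $[0,1]$ with mean $r^\star_{i,h}(c,\mathbf z)$.

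**Policies and gaps.** A local policy $\pi_j$ consists of distributions $\pi_{j,h}(\cdot|c,s_j)$. Its state and state-action visitation measures are $d_h^{\pi_j}(s|c)$ and $d_h^{\pi_j}(s,a|c)$. A learner outputs a mixture $\hat\pi$ of products of local policies, one component of which is drawn for each episode.

Let $J_i$ be the expected return of agent $i$. The output is an $\epsilon$-approximate coarse correlated equilibrium (CCE) if, for every $i$,
$$\mathsf{Gap}_i(\hat\pi):=\max_{\mu\text{ local}}J_i(\mu\times\hat\pi_{-i})-J_i(\hat\pi)\le\epsilon .$$

**Offline dataset.** For each $h$, the set $\mathcal D_h$ contains $M$ independent samples. A sample consists of $c\sim\rho$, conditionally independent pairs $z_j\sim\omega_{j,h}(\cdot|c)$, and the resulting rewards and next states. Here
$$\omega_{j,h}(s,a|c)=\sigma_{j,h}(s|c)\,\nu_{j,h}(a|c,s),$$
and the behavior policy $\nu_j$ is known. The covered deviations are
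$$\Pi_i(C)=\Big\{\mu:\ \mathbb E_{c\sim\rho,\,s\sim d_h^\mu(\cdot|c)}\,\chi^2\big(\mu_h(c,s),\nu_{i,h}(c,s)\big)\le C\ \text{ for all }h\Big\}.$$
Let $\mathsf{Gap}^C_i$ be the gap with $\mu$ restricted to $\Pi_i(C)$, and put $\mathsf{subopt}_i(C,\hat\pi)=\mathsf{Gap}_i(\hat\pi)-\mathsf{Gap}^C_i(\hat\pi)$. The single-agent all-policy coefficient is $C_{\mathsf{sin}}=\max 1/\nu_{j,h}(a|c,s)$, which may be infinite.

**Function approximation.** The learner has finite classes $\mathcal R_i$ of $[0,1]$-valued rewards and $\mathcal P_i$ of local kernels, of sizes at most $|\mathcal R|$ and $|\mathcal P|$.

**Definition 1.** A real function $f(c,\mathbf z)$ is *$K$-IR for agent $i$* if it is a sum of sub-functions, each depending only on $c$, $z_i$ and at most $K-1$ other $z_j$.

The following are the three assumptions of Zhan et al. (2025, Theorem 3).

**Assumption 1.** For all $i,h$, we have $r^\star_{i,h}\in\mathcal R_i$ and $P^\star_{i,h}\in\mathcal P_i$.

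**Assumption 2.** Every member of $\mathcal R_i$ is $K$-IR for agent $i$.

**Assumption 3.** For all $i,h,c,s$ and every local policy $\mu$ of agent $i$, we have $d_h^\mu(s|c)\le C_{\mathsf S}\,\sigma_{i,h}(s|c)$.

Let $\hat r_{i,h}\in\mathcal R_i$ and $\hat P_{i,h}\in\mathcal P_i$ be the least squares and maximum likelihood estimates on $\mathcal D_h$. Visitation measures under $\hat P$ are denoted by $\hat d$. With $c_0$ the absolute constant of Lemma 4, set
$$\varepsilon_{\mathsf R}=\frac{c_0\log(2NH|\mathcal R|/\delta)}M,\qquad \varepsilon_{\mathsf P}=\frac{c_0\log(2NH|\mathcal P|/\delta)}M .$$

**Notation.** For a nonnegative measure $m$ and a distribution $p$, put $\langle f,m\rangle=\sum fm$ and $X(m\|p)=\sum m^2/p$, with $0/0=0$. If $m$ is a distribution, then $X(m\|p)=1+\chi^2(m,p)$. We use $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1\le\mathrm{Hel}(p,q)$.

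## 3 Low Interaction Rank Gives Hölder Robustness to Distribution Shift

**Theorem 1.** *Let $f$ be $K$-IR for agent $i$. For each context $c$, let $p=\prod_jp_j$ be a product distribution, and let $m=\prod_jm_j$ be a product of nonnegative measures of mass at most one. Put $x_j(c)=X(m_j\|p_j)<\infty$ and $\bar x(c)=\frac1{N-1}\sum_{j\ne i}x_j(c)$. Then in each context*
$$\langle f,m\rangle^2\le\Gamma\,x_i\,\bar x^{K-1}\,\mathbb E_p[f^2].\tag{1}$$
*If also $|f|\le1$ and $\mathbb E_c\,x_j(c)\le D$ for all $j$, then*
$$\mathbb E_c|\langle f,m\rangle|\le\big(\Gamma D^K\,\mathbb E_c\mathbb E_p[f^2]\big)^{1/(K+1)}.\tag{2}$$

**Relation to low-degree likelihood ratios.** Zhan et al. (2025) transfer the sub-functions one at a time, at a cost of $(2N^2)^{K-1}$. We instead project the likelihood ratio onto the low-IR functions. The norm of this projection is known in hypothesis testing (Kunisky, 2024, Theorem 3.5), and (1) adapts that calculation.

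Inequality (2) treats coverage that holds only on average over contexts. In that case several agents can be poorly covered in the same context, and this is what changes the exponent.

## 4 Warm Up: Contextual Games

A contextual game has $H=1$ and no states. Here Algorithm 1 below is the $\chi^2$-regularized update of Zhan et al. (2025), with regularization weight $\lambda$ and the added constraint $\pi_i\le(1+1/\lambda)\nu_i$.

**Theorem 2.** *In a contextual game satisfying Assumptions 1 and 2, run Algorithm 1 with $\lambda=\min\{1,2(\Gamma\varepsilon_{\mathsf R})^{1/(K+1)}\}$. With probability at least $1-\delta$,*
$$\mathsf{Gap}^C_i(\hat\pi)\le37\,C\,(\Gamma\varepsilon_{\mathsf R})^{1/(K+1)}\qquad\text{for all }i\text{ and }C\ge1 .$$
*Conversely, let $\epsilon\le1/(100K)$ and let $L\geq1$ be an integer. An algorithm that achieves $\max_i\mathsf{Gap}_i^1\le\epsilon$ with probability $4/5$ on all such games with $|\mathcal R|\le2^L$ needs $M\ge(c_1K)^{-K}\Gamma L/\epsilon^{K+1}$, where $c_1$ is an absolute constant.*

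The previous exponent for contextual games was $1/(3K-1)$ (Zhan et al., 2025, Theorem 2).

**Proof highlights.** A $\chi^2$-regularized best response already has density ratio $O(1/\lambda)$, so the added constraint costs nothing. By (1), a policy of agent $i$ with divergence $y$ is then evaluated with error at most
$$\sqrt{(1+y)\kappa}\le\lambda(1+y)+\frac{\kappa}{4\lambda},\qquad\kappa=\Gamma(1+1/\lambda)^{K-1}\varepsilon_{\mathsf R}.$$
For the agent's own iterates, the regularizer cancels the term $\lambda y$. The gap is therefore of order $\lambda C+\Gamma\varepsilon_{\mathsf R}/\lambda^K$.

For the converse, take a context of probability about $\epsilon$ in which each opponent has a dominant action with logging probability about $\epsilon$. These actions are covered at level $C=1$, so the opponents must play them. The remaining agent must then learn an interaction of $K$ rare actions in a rare context. It observes this combination with probability about $\epsilon^{K+1}$.

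## 5 Actor-Critic with a Penalized Critic in Markov Games with Decoupled Transitions

### 5.1 Algorithmic Framework

**Algorithm 1: Penalized-Critic Actor-Critic**

1. Given $\lambda\in(0,1]$, set $B=1+H/\lambda$, $\eta=\lambda/H^4$ and $T=\lceil H^4/\lambda^2\rceil$. Fit $\hat r$ and $\hat P$, and set $\pi_i^1=\nu_i$.
2. For $t=1,\dots,T$, every agent $i$ performs the following updates.
   - **Critic.** Let $\hat r^t_{i,h}(c,z_i)$ be the mean of $\hat r_{i,h}(c,\mathbf z)$ over independent $z_j\sim\hat d_h^{\pi_j^t}(\cdot|c)$, $j\ne i$. Starting from $V^t_{i,H+1}=0$, compute
$$Q^t_{i,h}=\hat r^t_{i,h}+\hat P_{i,h}V^t_{i,h+1},\qquad V^t_{i,h}=\langle Q^t_{i,h},\pi^t_{i,h}\rangle-\lambda\chi^2(\pi^t_{i,h},\nu_{i,h}).$$
   - **Actor.** At each $(h,c,s)$, set
$$\pi^{t+1}_{i,h}=\arg\max_{p\in\Delta_{\mathcal A_i},\ p\le B\nu_{i,h}}\ \langle Q^t_{i,h},p\rangle-\lambda\chi^2(p,\nu_{i,h})-\frac1\eta\sum_a\frac{(p(a)-\pi^t_{i,h}(a))^2}{\nu_{i,h}(a)}.$$
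3. Return the uniform mixture $\hat\pi$ of $\prod_i\pi_i^t$, $t\le T$.

**Critic update.** DR-AC evaluates the unpenalized return. Its regret bound then contains the learner's penalty along the *deviation's* trajectory, whereas the learner's estimation error arises along its own trajectory. Putting the penalty in the critic lets the two cancel.

**Actor update.** The cap $B$ bounds the distribution shift that each agent imposes on the others. We show that a best response to the time-averaged critic respects the cap, so the cap introduces no bias.

**Computation.** Like DR-AC, the algorithm uses least squares, maximum likelihood, policy evaluation in the fitted model, and quadratic programs of size $|\mathcal A_i|$. It needs neither $\rho$ nor $\sigma$, and it can be run for the observed context alone. If $\hat r$ is given by its sub-functions, Step 2 takes time polynomial in $T$, $H$ and $(N\max_j|\mathcal S_j||\mathcal A_j|)^K$ per context. We analyze exact policy evaluation, as does Theorem 3 of Zhan et al. (2025).

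### 5.2 Theoretical Analysis

**Theorem 3 (Main theorem).** *Under Assumptions 1–3, each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) Let*
$$\epsilon_M=\big(\Gamma C_{\mathsf S}^KH^{2K}\varepsilon_{\mathsf R}\big)^{1/(K+1)}+\big(NC_{\mathsf S}H^5\varepsilon_{\mathsf P}\big)^{1/3}$$
*and $\lambda=\min\{1,2\epsilon_M/H\}$. Then for every $i$,*
$$\mathsf{Gap}_i(\hat\pi)\le\inf_{C\ge1}\big\{37\,C\,\epsilon_M+\mathsf{subopt}_i(C,\hat\pi)\big\}.$$

*(b) If $C_{\mathsf{sin}}<\infty$ and $\lambda=\min\{1,(\Gamma C_{\mathsf S}^KC_{\mathsf{sin}}^{K-2}\varepsilon_{\mathsf R})^{1/2}\}$, then*
$$\max_i\mathsf{Gap}_i(\hat\pi)\le7H\sqrt{\Gamma(C_{\mathsf S}C_{\mathsf{sin}})^K\varepsilon_{\mathsf R}}+24\sqrt{NH^3C_{\mathsf S}C_{\mathsf{sin}}\varepsilon_{\mathsf P}} .$$

**Removing all-policy state concentrability.** Assumption 3 requires the data to cover every reachable state. It can be dropped if the learner knows $\rho$ and $\omega$ and is given a coverage level $D$. Define
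$$\Lambda_i(D)=\big\{\mu:\ \mathbb E_c\,X\big(d_h^\mu(\cdot,\cdot|c)\,\|\,\omega_{i,h}(\cdot,\cdot|c)\big)\le D\ \text{ for all }h\big\}.$$
Algorithm 2, stated in Appendix C, runs projected gradient ascent for each agent over visitation measures that may lose a little mass. Each update is a convex program in $H|\mathcal S_i||\mathcal A_i|$ variables per context, solved jointly over all contexts.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that every $\Lambda_j(D)$ is nonempty. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $i$ and $\mu\in\Lambda_i(D)$,*
$$J_i(\mu\times\hat\pi_{-i})-J_i(\hat\pi)\le2H(\Gamma D^K\varepsilon_{\mathsf R})^{1/(K+1)}+7NH^2\sqrt{D\varepsilon_{\mathsf P}} .$$

If $\sigma_{j,h}=d_h^{\nu_j}$, then $\nu_j\in\Lambda_j(1)$, so the classes are nonempty for every $D\ge1$. Under Assumption 3 we have $\Pi_i(C)\subseteq\Lambda_i(C_{\mathsf S}(1+C))$, which gives the last row of Table 1.

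**Comparison with existing works.** Theorem 3(a) has the same hypotheses and form as Theorem 3 of Zhan et al. (2025), and it improves the exponents of $\epsilon$, $H$ and $N$. For $K=2$, the dependence $N^2H^{14}/\epsilon^8$ becomes $NH^5/\epsilon^3$ in part (a) and $NH^3/\epsilon^2$ in part (b).

Among later works, Wang et al. (2026) select the interaction rank from data and certify the resulting gap. Chen and Zhang (2026) obtain an $M^{-1/2}$ rate for CCEs of KL-regularized contextual games. Their bound concerns the regularized gap and contains a factor exponential in $N$.

Several of our tools are known. The use of $\chi^2$-regularization as pessimism, with bounded density ratios, appears in Huang et al. (2024). Zhan et al. (2025) use the cancellation against the regularizer when $H=1$. Penalized Bellman equations are standard (Geist et al., 2019), and Etesami (2022) learns over visitation measures in games with independent chains.

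## 6 Lower Bounds

In this section the learner may be centralized, randomized and computationally unbounded. It may also know $\rho$, $\sigma$ and $\nu$.

**Theorem 5.** *There is an absolute constant $c_1$ with the following property. Fix $2\le K\le N$, $H\ge2$, $C_{\mathsf S}\ge3$, an integer $L\ge1$ and $0<\epsilon\le1/(100K)$, and put $c_K=(c_1K)^{-K}$. Suppose that an algorithm meets one of the guarantees below for all agents, with probability at least $4/5$, on every instance satisfying Assumptions 1–3 with $|\mathcal R|,|\mathcal P|\le2^L$.*

*(a) The guarantee "$\mathsf{Gap}_i^C\le C\epsilon$ for all $C\ge1$" requires*
$$M\ge c_K\frac{L\,\Gamma C_{\mathsf S}^KH^{2K}}{\epsilon^{K+1}},\qquad\text{and, if }\epsilon\le\frac H{24N},\quad M\ge\frac{LNC_{\mathsf S}H^5}{c_1\epsilon^3}.$$

*(b) The guarantee "$\mathsf{Gap}_i\le\epsilon$", on the instances with a given $C_{\mathsf{sin}}\ge3$, requires*
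$$M\ge c_K\frac{L\,\Gamma(C_{\mathsf S}C_{\mathsf{sin}})^KH^2}{\epsilon^2},\qquad\text{and, if }\epsilon\le\frac H{24N},\quad M\ge\frac{LNC_{\mathsf S}C_{\mathsf{sin}}H^3}{c_1\epsilon^2}.$$

*(c) The guarantee "$\mathsf{Gap}^C_i\le\epsilon$", for one given $C\ge1$, requires*
$$M\ge c_K\,L\,\Gamma(C_{\mathsf S}C)^K(H/\epsilon)^{K+1}.$$

In this range, both parts of Theorem 3 are optimal up to $\log(NH/\delta)$ and factors that depend only on $K$. The same holds for the leading term of Theorem 4.

**The price of adaptivity.** As $\epsilon\to0$, the cost of learning the rewards scales as $H^{K+1}$ for one coverage level and as $H^{2K}$ for all levels at once. Thus the automatic bias-variance tradeoff costs a factor of $H^{K-1}$ in samples.

## 7 Conclusions

The optimal exponent for offline equilibrium learning with interaction rank $K$ and $\chi^2$-covered deviations is $K+1$, and a decentralized actor-critic attains it with optimal dependence on $N$, $H$ and $C_{\mathsf S}$. We have not determined the sharp $K$-dependent constant, or whether the second term of Theorem 4 is tight. Coupled transitions remain open.

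## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Chen, C. and Zhang, Y. (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.

Cui, Q. and Du, S. S. (2022). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Tewari, A. (2010). Composite objective mirror descent. *COLT*.

Etesami, S. R. (2022). Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. arXiv:2201.12224.

Geist, M., Scherrer, B., and Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.

Huang, A., Zhan, W., Xie, T., Lee, J. D., Sun, W., Krishnamurthy, A., and Foster, D. J. (2024). Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. arXiv:2407.13399.

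Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Song, Y., Zhou, Y., Sekhari, A., Bagnell, J. A., Krishnamurthy, A., and Sun, W. (2022). Hybrid RL: Using both offline and online data can make RL efficient. arXiv:2210.06718.

Wang, X., Cao, C., and Tang, H. (2026). Rank without an oracle: Deviation-aware interaction-rank selection from offline multi-agent logs. arXiv:2609.08358.

Zhan, W., Fujimoto, S., Zhu, Z., Lee, J. D., Jiang, D. R., and Efroni, Y. (2025). Exploiting structure in offline multi-agent RL: The benefits of low interaction rank. *ICLR*. arXiv:2410.01101, whose numbering we follow.

Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. *ICML*.

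## Appendix A: Proof of Theorem 1

Fix $c$. Let $S$ range over subsets of $[N]\setminus\{i\}$, and put $e(x)=\sum_{|S|=K-1}\prod_{j\in S}x_j$.

Suppose first that $m_j$ has mass one for every $j\ne i$. Let $w=m_i/p_i$, $u_j=m_j/p_j-1$ and $u_S=\prod_{j\in S}u_j$. Then
$$\langle f,m\rangle=\sum_S\mathbb E_p[fwu_S].$$
If $|S|\ge K$, each sub-function of $f$ omits some $j\in S$. Since $\mathbb E_pu_j=0$, these terms vanish. The functions $wu_S$ are orthogonal in $L^2(p)$, with squared norms $x_i\prod_{j\in S}(x_j-1)$. By Cauchy–Schwarz,
$$\langle f,m\rangle^2\le\mathbb E_p[f^2]\,x_i\sum_{|S|\le K-1}\prod_{j\in S}(x_j-1)\le\mathbb E_p[f^2]\,x_i\,e(x).$$
For the last step, expand $x_j=1+(x_j-1)$ in $e(x)$. All terms are nonnegative, and every set of size at most $K-1$ appears.

Now let $m_j$ have mass $\alpha_j\in(0,1]$; mass zero is trivial. Apply the bound to the measures $m_j/\alpha_j$, $j\ne i$, and multiply by $\prod_{j\ne i}\alpha_j^2$. Each monomial of $e(x)$ acquires a factor of at most one, so the bound still holds. Maclaurin's inequality $e(x)\le\Gamma\bar x^{K-1}$ gives (1).

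For (2), note that $|\langle f,m\rangle|\le1$ and $\min\{1,\sqrt y\}\le y^{1/(K+1)}$. Hence
$$|\langle f,m\rangle|\le\big(\Gamma x_i\bar x^{K-1}\mathbb E_p[f^2]\big)^{1/(K+1)}.$$
Take expectations over $c$ and apply Hölder's inequality to the $K+1$ factors $x_i,\bar x,\dots,\bar x,\mathbb E_p[f^2]$. ∎

## Appendix B: Proof of Theorem 3

We work on the event of Lemma 4. Fix an agent $i$ and drop its index from $Q$, $V$, $\nu$, the rewards and the kernels. Write $F(p)=\chi^2(p,\nu_h(c,s))$.

Let $\bar Q_h,\bar V_h,\bar r_h$ be the averages over $t\le T$ of $Q_h^t,V_h^t,\hat r_h^t$. The kernel $\hat P_h$ does not depend on $t$, so
$$\bar Q_h=\bar r_h+\hat P_h\bar V_{h+1}.$$
Put $v=\mathbb E_c\bar V_1(c,s_{i,1})$.

**Lemma 1.** *At every $(h,c,s)$ we have $|\bar V_h|\le H$. Moreover, for every action distribution $p$, whether or not it respects the cap,*
$$\langle\bar Q_h,p\rangle\le\bar V_h+2\lambda F(p)+\lambda.\tag{3}$$

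*Proof.* The cap gives $\lambda F(\pi_h^t)\le\lambda(B-1)=H$, so $|Q_h^t|\le H^2$. Apply Lemma 5 on the capped simplex, with norm $\|p\|^2=\sum_ap(a)^2/\nu(a)$, penalty $\lambda F$ and $R=H^2$. Since $\|p-\nu\|^2=F(p)$, every $p\le B\nu$ satisfies
$$\langle\bar Q_h,p\rangle-\lambda F(p)-\bar V_h\le\frac{F(p)}{\eta T}+\frac{\eta H^4}4\le\lambda F(p)+\lambda.$$
This is (3) for capped $p$.

Taking $p=\nu$ and inducting backward gives $\bar V_h\ge-\lambda(H-h+1)$. Also $\bar V_h\le H-h+1$, because rewards are at most one and penalties are nonnegative. Thus $|\bar V_h|\le H$ and $|\bar Q_h|\le H$.

Let $p^\star$ maximize $\langle\bar Q_h,p\rangle-2\lambda F(p)$ over the whole simplex. Some action $a'$ in the support of $\nu$ has $p^\star(a')\le\nu(a')$. If $p^\star(a)>0$, moving mass from $a$ to $a'$ cannot increase the objective, so
$$\bar Q_h(a)-4\lambda\frac{p^\star(a)}{\nu(a)}\ge\bar Q_h(a')-4\lambda .$$
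Therefore $p^\star(a)/\nu(a)\le1+H/(2\lambda)\le B$. So (3) holds for $p^\star$, and hence for all $p$. ∎

We treat two cases together:

- **Case (a):** $\beta=B$ and $1\le C\le1/\lambda$.
- **Case (b):** $\beta=C=C_{\mathsf{sin}}$.

In both cases the iterates satisfy $\pi_j^t\le\beta\nu_j$, so Assumption 3 gives $d_h^{\pi_j^t}\le C_{\mathsf S}\beta\,\omega_{j,h}$. Define
$$\kappa=\Gamma C_{\mathsf S}^K\beta^{K-1}\varepsilon_{\mathsf R},\qquad\tau=6\sqrt{NHC_{\mathsf S}\beta\,\varepsilon_{\mathsf P}},\qquad d^t_{-i,h}=\prod_{j\ne i}d_h^{\pi_j^t},$$
and define $\hat d^t_{-i,h}$ in the same way.

**Step 1: transition error.** Let $I$ be any set of agents with policies $\pi_j\le\beta\nu_j$. In each context, apply Lemma 6 to the chain $(z_j)_{j\in I}$. Squared Hellinger distance is subadditive over products, and it is unchanged when the same action distribution is appended to both kernels. So the quantity $\Sigma$ of that lemma satisfies $\mathbb E_c\Sigma\le NHC_{\mathsf S}\beta\varepsilon_{\mathsf P}$. By Jensen's inequality,
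$$\mathbb E_c\,\mathrm{TV}\Big(\prod_{j\in I}d_h^{\pi_j},\prod_{j\in I}\hat d_h^{\pi_j}\Big)\le\tau.\tag{4}$$

**Step 2: reward error.** Let $m(\cdot|c)\le C_{\mathsf S}\sigma_{i,h}(\cdot|c)$ be a measure on states of mass at most one, and let $\mu$ be a local policy. Write $m\mu_h$ for the resulting state-action measure, and suppose that
$$y=\mathbb E_c\sum_sm(s|c)F(\mu_h(c,s))$$
is finite. Then $\mathbb E_cX(m\mu_h\|\omega_{i,h})\le C_{\mathsf S}(1+y)$. For $j\ne i$ we have $X(d_h^{\pi_j^t}\|\omega_{j,h})\le C_{\mathsf S}\beta$ in every context.

The function $\hat r_h-r_h^\star$ is $K$-IR. By (1) and Cauchy–Schwarz over $c$,
$$\mathbb E_c\big|\langle\hat r_h-r_h^\star,\ m\mu_h\times d^t_{-i,h}\rangle\big|\le\sqrt{\kappa(1+y)}\le\lambda(1+y)+\frac\kappa{4\lambda}.\tag{5}$$

**Step 3: the value of a deviation.** Let $\mu\in\Pi_i(C)$ and $W=\sum_h\mathbb E_c\langle\bar r_h,d_h^\mu\rangle$. Apply (5) with $m=d_h^\mu$, then apply (4) to the opponents, and average over $t$. This gives
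$$J_i(\mu\times\hat\pi_{-i})\le W+H\Big(\lambda(1+C)+\frac\kappa{4\lambda}+\tau\Big).\tag{6}$$
We claim that
$$W\le v+\lambda H(2C+1)+H\tau.\tag{7}$$

In case (a), substitute $\bar r_h=\bar Q_h-\hat P_h\bar V_{h+1}$, apply (3) with $p=\mu_h(c,s)$, and telescope along $d^\mu$:
$$W\le v+\lambda H(2C+1)+\sum_h\mathbb E_c\big\langle(P_h^\star-\hat P_h)\bar V_{h+1},d_h^\mu\big\rangle.$$
We have $|(P_h^\star-\hat P_h)\bar V_{h+1}|\le2H\,\mathrm{Hel}(P_h^\star,\hat P_h)$. By Cauchy–Schwarz, the last sum is at most $2H^2\sqrt{C_{\mathsf S}(1+C)\varepsilon_{\mathsf P}}$. This is at most $H\tau$, because $1+C\le2/\lambda\le2\beta/H$.

In case (b), $\mu\le\beta\nu$ and $F(\mu_h)\le C$ everywhere. By (4), $W\le H\tau+\sum_h\mathbb E_c\langle\bar r_h,\hat d_h^\mu\rangle$. Telescoping (3) along $\hat d^\mu$ leaves no transition term and gives (7).

**Step 4: the value of the output.** Fix $t$. Let $m_h$ be the pointwise minimum of the state measures $d_h^{\pi_i^t}$ and $\hat d_h^{\pi_i^t}$, and put
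$$y_h=\mathbb E_c\sum_sm_h(s|c)F(\pi^t_{i,h}(c,s)).$$
Then
$$\begin{aligned}
\mathbb E_cV_1^t(c,s_{i,1})&\le\sum_h\Big(\mathbb E_c\langle\hat r_h,\hat d_h^{\pi_i^t}\times\hat d^t_{-i,h}\rangle-\lambda y_h\Big)\\
&\le\sum_h\Big(\mathbb E_c\langle\hat r_h,m_h\pi^t_{i,h}\times d^t_{-i,h}\rangle+2\tau-\lambda y_h\Big)\\
&\le J_i(\pi^t)+H\Big(2\tau+\lambda+\frac\kappa{4\lambda}\Big).
\end{aligned}\tag{8}$$
The first line unrolls the critic and uses $m_h\le\hat d_h^{\pi_i^t}$. The second uses (4) once for agent $i$ and once for its opponents. The third uses (5), in which $\lambda y_h$ cancels, together with $r^\star\ge0$ and $m_h\le d_h^{\pi_i^t}$.

**Step 5: choice of $\lambda$.** Average (8) over $t$ and combine it with (6) and (7):
$$\mathsf{Gap}^C_i(\hat\pi)\le6\lambda HC+\frac{H\kappa}{2\lambda}+4H\tau.\tag{9}$$
Every gap is at most $H$. So in case (a), (9) also holds for $C>1/\lambda$. For the same reason, both parts of the theorem are trivial when the prescribed $\lambda$ equals one.

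For part (a), take $\lambda=2\epsilon_M/H$. Then $\beta\le2H/\lambda=H^2/\epsilon_M$, and the three terms of (9) are at most
$$12C\epsilon_M,\qquad\frac{\Gamma C_{\mathsf S}^KH^{2K}\varepsilon_{\mathsf R}}{4\epsilon_M^K}\le\frac{\epsilon_M}4,\qquad24\sqrt{\frac{NC_{\mathsf S}H^5\varepsilon_{\mathsf P}}{\epsilon_M}}\le24\epsilon_M .$$
Their sum is at most $37C\epsilon_M$.

For part (b), $\Pi_i(C_{\mathsf{sin}})$ contains every local policy. With $\lambda=\sqrt{\kappa/C_{\mathsf{sin}}}$, the bound (9) is at most $7H\sqrt{C_{\mathsf{sin}}\kappa}+4H\tau$, as claimed. ∎

## Appendix C: Proof of Theorem 4

Let $\gamma=H\sqrt{D\varepsilon_{\mathsf P}}$. For a nonnegative array $m=(m_h(s,a|c))$, write $m_h(s|c)=\sum_am_h(s,a|c)$. Let $\mathcal K_j$ be the compact convex set of arrays that satisfy, for all values of the indices,
$$m_1(s|c)\le\mathbf 1\{s=s_{j,1}\},\qquad m_{h+1}(s'|c)\le\sum_z\hat P_{j,h}(s'|c,z)\,m_h(z|c),$$
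$$\mathbb E_cX(m_h\|\omega_{j,h})\le D,\qquad\mathbb E_c\sum_zm_h(z|c)\ge1-\gamma .$$
We say that $m$ *follows* a policy $\pi$ if $m_h(s,a|c)=m_h(s|c)\pi_h(a|c,s)$. Every array follows some policy. Define
$$U_i(m_1,\dots,m_N)=\sum_h\mathbb E_c\Big\langle\hat r_{i,h},\prod_jm_{j,h}\Big\rangle,\qquad\|m\|_i^2=\sum_h\mathbb E_c\sum_z\frac{m_h(z|c)^2}{\omega_{i,h}(z|c)},$$
where in $U_i$ the argument $m_j$ is the array of agent $j$.

**Algorithm 2**

1. Set $T=\lceil1/\varepsilon_{\mathsf P}\rceil$ and $\eta=\sqrt{8D/T}$. Choose any $m_i^1\in\mathcal K_i$. If some $\mathcal K_i$ is empty, return $\nu$.
2. For $t\le T$, each agent computes
$$m_i^{t+1}=\arg\max_{m\in\mathcal K_i}\ U_i(m,m_{-i}^t)-\|m-m_i^t\|_i^2/\eta.$$
3. Let $\pi_i^t$ be a policy followed by $m_i^t$. Return the uniform mixture of $\prod_i\pi_i^t$, $t\le T$.

We again work on the event of Lemma 4.

**Lemma 2.** *Every $\mu\in\Lambda_j(D)$ is followed by some $m\in\mathcal K_j$. If $m\in\mathcal K_j$ follows $\pi$, then $\mathbb E_c\|m_h-d_h^\pi\|_1\le3\gamma$ for all $h$.*

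*Proof.* Whenever $\mathbb E_cX(m_h\|\omega_{j,h})\le D$, Cauchy–Schwarz gives
$$\mathbb E_c\big\langle\mathrm{TV}(P^\star_{j,h},\hat P_{j,h}),m_h\big\rangle\le\sqrt{D\varepsilon_{\mathsf P}}=\gamma/H.\tag{10}$$

For the first claim, let $m$ be the visitation measure of $\mu$ under the substochastic kernels $\min\{P^\star_{j,h},\hat P_{j,h}\}$. It satisfies the two flow constraints. Since $m\le d^\mu$, it satisfies the coverage constraint. Its expected loss of mass at step $h$ is the left side of (10), so it also satisfies the mass constraint.

For the second claim, let $\Delta_h=\mathbb E_c\sum_z(m_h-d_h^\pi)_+$. Both measures follow $\pi$, so $\Delta_h$ can equally be computed from the state marginals. We have $\Delta_1=0$, and on states
$$m_{h+1}-d_{h+1}^\pi\le m_h(\hat P_{j,h}-P^\star_{j,h})+(m_h-d_h^\pi)P^\star_{j,h}.$$
By (10), $\Delta_{h+1}\le\Delta_h+\gamma/H$, and hence $\Delta_h\le\gamma$. Finally,
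$$\mathbb E_c\|m_h-d_h^\pi\|_1=2\Delta_h+1-\mathbb E_c\sum_zm_h(z|c)\le3\gamma.\qquad∎$$

In particular, every $\mathcal K_j$ is nonempty. Suppose that $m_j\in\mathcal K_j$ follows $\pi_j$ for each $j$. In $U_i$, first replace $\hat r$ by $r^\star$ using (2). Then replace each $m_j$ by $d^{\pi_j}$, one agent at a time, using Lemma 2. This gives
$$|U_i(m_1,\dots,m_N)-J_i(\pi)|\le H(\Gamma D^K\varepsilon_{\mathsf R})^{1/(K+1)}+3NH\gamma.\tag{11}$$

The squared diameter of $\mathcal K_i$ is at most $2HD$, because its members are nonnegative. Also $|U_i(m,m_{-i}^t)|\le\sqrt H\|m\|_i$ by Cauchy–Schwarz. Lemma 5 with zero penalty bounds the average regret against any $m\in\mathcal K_i$ by
$$\frac{2HD}{\eta T}+\frac{\eta H}4=H\sqrt{2D/T}\le\sqrt2\,\gamma\le NH\gamma .$$
Choose $m\in\mathcal K_i$ following $\mu$, and apply (11) to $(m,m_{-i}^t)$ and to $(m_i^t,m_{-i}^t)$. The theorem follows. ∎

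## Appendix D: Proofs of Theorems 5 and 2

We call agent 1 the *responder* and the other $n=N-1$ agents *drivers*, and we put $k=K-1$. Both constructions share the following features.

- Every action set is $\{-1,0,1\}$. For $q\le1/3$, the *$q$-policy* plays each of $\pm1$ with probability $q$.
- A local state is a pair (clock, status). The clock equals the current step, so one function can describe rules that vary with the step.
- All agents start with status *wait*, and a status changes only as specified.
- There is an unreachable status *off*. The distribution $\sigma_{j,h}$ has clock $h$, gives probability $1/C_{\mathsf S}$ to each other status in use, and gives the rest to *off*. At most three other statuses are used, so this is well defined and Assumption 3 holds.

### D.1 Unknown rewards

Let $G=\lceil H/2\rceil$. The parameters are $b\in\{1,G\}$, $p\in(0,1]$, $q,q_0\in(0,1/3]$ and $\alpha\in(0,1/2]$. The unknown is $\theta\in\{\pm1\}^{[G]\times[L]}$.

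**Contexts.** Each context $(g,\ell)\in[b]\times[L]$ has probability $p/(bL)$, and an idle context takes any remaining probability. Step $h$ is *critical* in context $(g,\ell)$ if $h\le G$ and $h\equiv g\pmod b$. Thus each pair $(h,\ell)\in[G]\times[L]$ corresponds to exactly one context $(g,\ell)$ in which $h$ is critical.

**Behavior.** At critical steps, the drivers use the $q$-policy and the responder uses the $q_0$-policy. Elsewhere the behavior is uniform.

**Drivers.** A waiting driver that plays 1 at a critical step receives reward 1. If $b>1$, it also moves to status *paid*, which yields reward 1 at steps $g+1,\dots,g+b-1$. All other driver rewards are zero. Since $g+b-1\le H$, playing 1 at a critical step earns $b$ in total. Under any policy, all agents are waiting at every critical step.

**Responder.** Let $I_j$ indicate that driver $j$ is waiting and plays 1. Put $u=q/C_{\mathsf S}$ and
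$$\psi=\frac1\Gamma\sum_{S\subseteq\{2,\dots,N\},\,|S|=k}\ \prod_{j\in S}\frac{I_j-u}{1-u}\in[-1,1].$$
The responder's reward is Bernoulli. Its mean is $(1+\alpha\theta_{h,\ell}a_1\psi)/2$ if the responder is waiting at a critical step $h$, and $1/2$ otherwise.

This reward is $K$-IR, and at each step it is one of $2^L$ fixed functions. All other rewards and all kernels are known. So Assumptions 1 and 2 hold with $|\mathcal R|=2^L$ and $|\mathcal P|=1$.

**Lemma 3.** *Suppose that*
$$M\le M^\star:=\frac{bL\,\Gamma C_{\mathsf S}^K}{192\,p\,q_0\,\alpha^2(2q)^k}.$$
*For every algorithm there is a $\theta$ for which, with probability at least $1/4$, one of the following holds:*

1. *some driver $j$ gains more than $pG/(16k)$ from a deviation in $\Pi_j(p/(bq))$;*
2. *the responder gains more than $\alpha pG/(8b)$ from a deviation in $\Pi_1(p/(bq_0))$.*

*Proof.* All averages below are over $(h,\ell)\in[G]\times[L]$, and refer to play under $\hat\pi$ at step $h$ of the corresponding context. Let $\phi_j$ be the average probability that driver $j$ does not play 1. Let $Z$ be the average of $\theta_{h,\ell}\,\mathbb E_{\hat\pi}[a_1]$.

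Let driver $j$ deviate by playing 1 at critical steps and following $\nu_j$ elsewhere. Each step is critical with probability at most $p/b$, so this deviation lies in $\Pi_j(p/(bq))$. It gains $pG\phi_j$.

Let the responder deviate by playing $\theta_{h,\ell}$ at critical steps and following $\nu_1$ elsewhere. This deviation lies in $\Pi_1(p/(bq_0))$. It gains $\alpha pG/(2b)$ times the average of $\mathbb E_{\hat\pi}[(1-\theta_{h,\ell}a_1)\psi]$.

If a fraction $\zeta$ of the drivers have $I_j=0$, then at most a fraction $k\zeta$ of the sets $S$ contain such a driver. Hence $0\le1-\psi\le2k\zeta$. Since $0\le1-\theta_{h,\ell}a_1\le2$, the responder gains at least
$$\frac{\alpha pG}{2b}\Big(1-Z-4k\max_j\phi_j\Big).$$
Suppose that $Z<1/2$. If some $\phi_j>1/(16k)$, alternative 1 holds. Otherwise alternative 2 holds.

It remains to control $Z$. In the data at a critical step, the $I_j$ are independent Bernoulli$(u)$ variables. The products in $\psi$ are therefore orthogonal, and
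$$\mathbb E\psi^2=\frac1\Gamma\Big(\frac u{1-u}\Big)^k\le\frac1\Gamma\Big(\frac{2q}{C_{\mathsf S}}\Big)^k .$$
For $|x|\le1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+x}2)\,\big\|\,\mathrm{Ber}(\tfrac{1-x}2)\big)=x\log\tfrac{1+x}{1-x}\le3x^2.\tag{12}$$
Flipping $\theta_{h,\ell}$ changes only the responder's rewards in $\mathcal D_h$. The divergence between the two laws of the data is thus at most
$$M\cdot\frac p{bL}\cdot\frac{2q_0}{C_{\mathsf S}}\cdot3\alpha^2\,\mathbb E\psi^2\le\frac1{32}.$$
By Lemma 7, some $\theta$ has $\Pr(Z<1/2)\ge1/4$. ∎

We choose the parameters as follows. They are admissible because $\epsilon\le1/(100K)$.

| Part | $b$ | $p$ | $q$ | $q_0$ | $\alpha$ |
|---|---|---|---|---|---|
| (a) | $G$ | $1$ | $16k\epsilon/G^2$ | $1/(3G)$ | $24\epsilon$ |
| (b) | $1$ | $1$ | $1/C_{\mathsf{sin}}$ | $1/C_{\mathsf{sin}}$ | $8\epsilon/G$ |
| (c) | $1$ | $16k\epsilon/G$ | $p/C$ | $p/C$ | $1/(2k)$ |

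- In (a), alternative 1 is a gain above $C'\epsilon$ at level $C'=G/(16k\epsilon)\ge1$. Alternative 2 is a gain above $3\epsilon$ at level 3.
- In (b), the instance has the prescribed $C_{\mathsf{sin}}$, and both gains exceed $\epsilon$.
- In (c), both deviations have level $C$, and both gains exceed $\epsilon$.

In each case, $M\le M^\star$ would make the guarantee fail with probability at least $1/4>1/5$. Hence $M>M^\star$. Up to absolute constants, the three values of $M^\star$ are
$$\frac{L\Gamma C_{\mathsf S}^KG^{2K}}{(32k)^k\epsilon^{K+1}},\qquad\frac{L\Gamma(C_{\mathsf S}C_{\mathsf{sin}})^KG^2}{2^k\epsilon^2},\qquad\frac{L\Gamma(C_{\mathsf S}C)^KG^{K+1}}{(32k)^k\epsilon^{K+1}}.$$
Since $G\ge H/2$, this proves the three bounds of Theorem 5 that contain $\Gamma$.

### D.2 Unknown transitions

Now let $G=\lfloor H/2\rfloor\ge H/3$ and $\alpha=16\epsilon/G\le1/2$. The context $c=(g,\ell,j)$ is uniform on $[G]\times[L]\times\{2,\dots,N\}$, and each context has an unknown sign $\theta_c$.

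**The game.** In context $(g,\ell,j)$, if driver $j$ is waiting and plays 1 at step $g$, it moves to a random status $y\in\{\pm1\}$ with mean $\alpha\theta_c$. At steps $g+1,\dots,g+G$, if driver $j$ has status $y\in\{\pm1\}$, it receives 1 and the responder receives $(1+a_1y)/2$. In all other cases drivers receive 0 and the responder receives $1/2$. Driver $j$ logs with the $q$-policy at step $g$, and all other behavior is uniform.

The rewards are known and 2-IR. At each step, a driver's kernel is one of $2^L$ fixed kernels. So Assumptions 1 and 2 hold with $|\mathcal R|=1$ and $|\mathcal P|=2^L$.

**Deviations.** For one product policy in the mixture $\hat\pi$, let $e_c$ be the probability that driver $j$ plays 1 at step $g$. Let $a_c$ be the responder's mean action over steps $g+1,\dots,g+G$. Let $\phi_j$ be the average of $1-e_c$ over the mixture and over the contexts of driver $j$. Let $Z$ be the average of $\theta_ca_c$ over the mixture and over all contexts.

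Driver $j$ can play 1 at step $g$ of its own contexts and follow $\nu_j$ elsewhere. This deviation lies in $\Pi_j(1/(nGq))$ and gains $G\phi_j/n$.

The responder can always play $\theta_c$. This deviation lies in $\Pi_1(2)$ and gains
$$\frac{\alpha G}2\,\mathbb E\big[e_c(1-\theta_ca_c)\big]\ge8\epsilon\Big(1-Z-2\max_j\phi_j\Big).$$
If $Z<1/2$, then either some $\phi_j>1/8$ and that driver gains more than $G/(8n)$, or the responder gains more than $2\epsilon$.

**Information.** By (12), flipping one sign changes the law of the data by a divergence of at most $3Mq\alpha^2/(GLnC_{\mathsf S})$. So Lemma 7 gives a $\theta$ with $\Pr(Z<1/2)\ge1/4$ whenever
$$M\le\frac{G^3LnC_{\mathsf S}}{96\cdot256\,q\,\epsilon^2}.\tag{13}$$

The condition $\epsilon\le H/(24N)$ implies $\epsilon\le G/(8n)$. For part (a), take $q=8\epsilon/G^2$. The driver's level is then $C'=G/(8n\epsilon)\ge1$, and its threshold $G/(8n)$ equals $C'\epsilon$. For part (b), take $q=1/C_{\mathsf{sin}}$. In both cases either alternative violates the guarantee, so $M$ must exceed the right side of (13). This proves the remaining two bounds of Theorem 5. ∎

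### D.3 Proof of Theorem 2

A contextual game has no transitions, so Appendix B applies with $H=C_{\mathsf S}=1$ and $\varepsilon_{\mathsf P}=0$. This gives the upper bound.

For the lower bound, use row (c) of Appendix D.1 with $C=1$. Since $b=1$, the only status in use is *wait*. The construction and Lemma 3 therefore remain valid with $H=G=C_{\mathsf S}=1$, and the resulting instance is a contextual game. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 4.** *There is an absolute constant $c_0$ such that, under Assumption 1, with probability at least $1-\delta$, for all $i$ and $h$,*
$$\mathbb E_c\,\mathbb E_{\mathbf z\sim\prod_j\omega_{j,h}}(\hat r_{i,h}-r^\star_{i,h})^2\le\varepsilon_{\mathsf R},\qquad\mathbb E_c\,\mathbb E_{z\sim\omega_{i,h}}\mathrm{Hel}^2(\hat P_{i,h},P^\star_{i,h})\le\varepsilon_{\mathsf P}.$$

*Proof.* We use the standard least squares bound (Song et al., 2022; Zhan et al., 2025, Lemma 13). Given $M$ i.i.d. samples with responses in $[0,1]$, and a finite $[0,1]$-valued class $\mathcal G$ containing the regression function, the least squares estimate has mean squared error $O(\log(|\mathcal G|/\delta')/M)$ with probability at least $1-\delta'$.

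For the kernels, apply Markov's inequality to the square root of the likelihood ratio. A fixed $P$ has likelihood at least that of $P^\star$ with probability at most $(1-\frac12\mathbb E\,\mathrm{Hel}^2(P,P^\star))^M$. A union bound gives $\mathbb E\,\mathrm{Hel}^2(\hat P,P^\star)\le2\log(|\mathcal P|/\delta')/M$ with probability at least $1-\delta'$. Take $\delta'=\delta/(2NH)$ and a union bound over $i$ and $h$. ∎

The next lemma is the usual bound for composite mirror descent (Duchi et al., 2010).

**Lemma 5.** *Let $\mathcal K$ be a compact convex subset of a Euclidean space, and let $x^1\in\mathcal K$. Let $\varphi\ge0$ be continuous and convex with $\varphi(x^1)=0$, and let $\ell^t$ be linear with $|\ell^t(x)|\le R\|x\|$. If $x^{t+1}$ maximizes $\ell^t(x)-\varphi(x)-\|x-x^t\|^2/\eta$ over $\mathcal K$, then for all $x\in\mathcal K$,*
$$\sum_{t\le T}\big[\ell^t(x)-\varphi(x)-\ell^t(x^t)+\varphi(x^t)\big]\le\frac{\|x-x^1\|^2}\eta+\frac{\eta TR^2}4 .$$

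*Proof.* Strong concavity of the objective gives
$$\ell^t(x)-\varphi(x)\le\ell^t(x^{t+1})-\varphi(x^{t+1})+\frac{\|x-x^t\|^2-\|x-x^{t+1}\|^2-\|x^{t+1}-x^t\|^2}\eta .$$
Also $\ell^t(x^{t+1})\le\ell^t(x^t)+\|x^{t+1}-x^t\|^2/\eta+\eta R^2/4$. Sum over $t$ and use $\sum_t\varphi(x^{t+1})\ge\sum_t\varphi(x^t)$. ∎

The following is a weak form of the chain rule for Hellinger distance (Jayram, 2009). We prove it by a total-variance argument in the style of Azar et al. (2013).

**Lemma 6.** *Consider two laws for a Markov chain $Y_1,\dots,Y_h$, with the same initial distribution and with kernels $P_t$ and $P'_t$. Let $\Sigma=\sum_{t<h}\mathbb E_P\,\mathrm{Hel}^2\big(P_t(\cdot|Y_t),P'_t(\cdot|Y_t)\big)$. Then the two laws of $Y_h$ are within total variation $6\sqrt\Sigma$.*

*Proof.* Fix a set $E$, and let $U_t(y)=\Pr_{P'}(Y_h\in E\mid Y_t=y)$, so that $U_t=P'_tU_{t+1}$. By telescoping, the two probabilities of $\{Y_h\in E\}$ differ by at most
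$$A:=\sum_{t<h}\mathbb E_P\big|(P_tU_{t+1}-U_t)(Y_t)\big|.$$
For distributions $p,q$, we have $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. Centering a $[0,1]$-valued function $U$ at its mean under $p$ therefore gives
$$|\langle U,p-q\rangle|\le2\sqrt{\mathrm{Var}_pU}\,\mathrm{Hel}(p,q)+\mathrm{Hel}^2(p,q).$$
The variances sum to
$$\sum_{t<h}\mathbb E_P\mathrm{Var}_{P_t}(U_{t+1})=\mathbb E_P[U_h^2-U_1^2]+\sum_{t<h}\mathbb E_P\big[U_t^2-(P_tU_{t+1})^2\big]\le1+2A .$$
By Cauchy–Schwarz and AM–GM,
$$A\le2\sqrt{\Sigma(1+2A)}+\Sigma\le2\sqrt\Sigma+A/2+5\Sigma.$$
So $A\le4\sqrt\Sigma+10\Sigma$, which is at most $6\sqrt\Sigma$ when $\sqrt\Sigma\le1/6$. Otherwise the claim is trivial. ∎

The last lemma is a version of the hypercube method of Assouad (1983).

**Lemma 7.** *Let the law of the data be indexed by a sign vector $\theta=(\theta_\iota)$. Suppose that laws whose indices differ in one coordinate have KL divergence at most $1/32$. Let $\hat a_\iota\in[-1,1]$ be possibly randomized functions of the data, and let $Z$ be the average of $\theta_\iota\hat a_\iota$ over $\iota$. Then $\Pr_\theta(Z<1/2)\ge1/4$ for some $\theta$.*

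*Proof.* Draw $\theta$ uniformly. By Pinsker's inequality, neighboring laws are within total variation $1/8$. Hence $\mathbb E[\theta_\iota\hat a_\iota]\le1/8$ for each $\iota$, and $\mathbb EZ\le1/8$. Markov's inequality applied to $1+Z\ge0$ gives $\Pr(Z\ge1/2)\le(9/8)/(3/2)=3/4$. The same bound must then hold for at least one fixed $\theta$. ∎
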